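# The optimal convergence factor of complex-to-real methods for complex symmetric horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex linear complementarity problems; Horizontal linear complementarity problems; Modulus-based methods; Complex symmetric matrices; Lower bounds

**Abstract.** In this paper, we determine how fast a complex-valued horizontal linear complementarity problem (CHLCP) with matrices $\tilde A,B$ can be solved through real sub-problems of the same order. We assume that all the sectors have the same half-angle $\gamma\in(0,\pi/2)$, that $B$ is real and nonsingular, and that $B^{-1}\tilde A=W+iT$ is complex symmetric, with $W$ positive definite and $\tan\theta_1\,W\preceq T\preceq\tan\theta_2\,W$. We give a method that converges with an explicit factor $\rho(\gamma,\theta_1,\theta_2)<1$ per real sub-problem, whatever the order and the conditioning. We then prove that this factor is optimal among the deterministic methods that access the matrix only through products and real convex sub-problems. After $k$ such operations, on problems of order at least $8k+10$, none of them can guarantee a relative error below $\rho^k$ in the $W$-norm. In this model, the uniform convergence known for linear systems with $W\succ0$, $T\succeq0$ therefore has no counterpart for complementarity problems. Finally, we show that the stationary modulus-based methods of Mezzadri and Galligani have no convergence factor below one that is uniform over the class.

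## 1. Introduction

We study the complex-valued horizontal linear complementarity problem (CHLCP)

$$\tilde A\tilde z-B\tilde w=\tilde q;\qquad |\arg(\tilde z)|\le\gamma;\qquad |\arg(\tilde w)|\le\frac\pi2-\gamma;\qquad \operatorname{Re}(\tilde z^*\tilde w)=0. \tag{1.1}$$

Here $\tilde A=A_R+iA_I\in\mathbb C^{n\times n}$, the nonsingular matrix $B\in\mathbb R^{n\times n}$, the vector $\tilde q\in\mathbb C^n$ and the angle $\gamma\in(0,\pi/2)$ are given, and $\tilde z,\tilde w\in\mathbb C^n$ are sought. The bounds on the arguments apply to every nonzero entry. The case $B=I$ is the complex linear complementarity problem (CLCP).

McCallum [1] reduced the CLCP to a real linear complementarity problem (LCP) of order $2n$. Li and Wu [2] applied the modulus-based splittings of Bai [3] to this reduction, alternating between its two diagonal blocks. Mezzadri and Galligani [4] introduced the CHLCP, allowing also a complex $B$ and a different angle in each component. They extended the method of [2] and compared it with modulus-based methods for the real horizontal problem (HLCP) [5]. Their convergence theorems require either a spectral radius condition or an $H_+$-matrix in the real form, and they leave open how fast such methods can be.

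For complex symmetric *linear systems*, the reduction to real sub-problems of order $n$ is very effective [6–8]. For instance, the preconditioned modified Hermitian and skew-Hermitian splitting (PMHSS) iteration [7] has a factor of at most $\sqrt2/2$ whenever the real part is positive definite and the imaginary part is positive semidefinite. The aim of this paper is to find the best possible result of this kind for (1.1).

Fix $-\pi/2<\theta_1\le\theta_2<\pi/2$. We say that (1.1) belongs to the class $\mathcal C(\theta_1,\theta_2)$ if

$$B^{-1}\tilde A=W+iT,\qquad W=W^T\succ0,\qquad T=T^T,\qquad \tan\theta_1\,W\preceq T\preceq\tan\theta_2\,W. \tag{1.2}$$

Every complex symmetric matrix with positive definite real part satisfies (1.2) for some $\theta_1,\theta_2$. Define

$$c_\pm(\theta)=\frac{\cos(\theta\mp2\gamma)}{\cos\theta+\sin2\gamma},\qquad \rho_\pm=\max\{|c_\pm(\theta_1)|,|c_\pm(\theta_2)|\},\qquad \rho=\sqrt{\rho_+\rho_-}. \tag{1.3}$$

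Our results on this class are the following.

- We give a method that solves only real HLCPs of order $n$, all with the same matrices, and converges globally with factor $\rho<1$ per sub-problem (Theorem 3.1). No $H_+$ or dominance condition is needed.
- We prove that no deterministic complex-to-real method, as defined in Section 2.3, guarantees a relative error below $\rho^k$ after $k$ sub-problems when $n\ge8k+10$ (Theorem 3.2). Such a method accesses $\tilde A$ only by minimizing the quadratic form of a positive definite combination of $A_R$ and $A_I$ plus an *arbitrary* convex function. This includes matrix–vector products, shifted linear solves, solves with principal submatrices and real LCPs.
- We deduce that, for every $\gamma$, these methods have no uniform factor below one on the matrices treated by PMHSS (Corollary 3.2).
- We show that the algorithms of [4], with fixed splittings and parameters, have local factors arbitrarily close to one on every class $\mathcal C(\theta_1,\theta_2)$, already for $n=2$ (Proposition 3.1).

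The closest earlier results concern special cases of (1.3) in other settings. For $\gamma=\pi/4$, the problem is a bilinear saddle point problem. For such problems, the method of Chambolle and Pock [9] is optimal in order by a lower bound of Zhang, Hong and Zhang [10]. The number $\tan^2(\theta/2)$, which is $\rho^2$ when $\gamma=\pi/4$ and $\theta_2=-\theta_1=\theta$, already appears in [10]. The oracle there consists of Euclidean proximal maps and products with the coupling matrix, and does not contain the sub-problems allowed here. For $T=0$, $\rho^2$ has the form of the optimal rate of generalized alternating projections on two subspaces [11]. Matrix–vector lower bounds for linear systems in terms of the angular position of the spectrum are given in [12].

We also borrow three ideas. The nonexpansive reflection of Peaceman–Rachford splitting [13] underlies our convergence proof, our auxiliary variables are the wave variables of network theory [14], and the lower bound uses a resisting oracle [15].

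In Section 2 we give the real formulation, the algorithm and the computational model. Section 3 contains the upper and lower bounds. Section 4 evaluates the optimal factor in some examples, and Section 5 concludes.

Complex vectors and matrices carry a tilde, and $^*$ is the conjugate transpose. We write $s=\sin2\gamma$, $\kappa=\min\{\cos\theta_1,\cos\theta_2\}$, and $\|\tilde z\|_G^2=\tilde z^*G\tilde z$ for a real matrix $G\succeq0$. We use the convention $0^0=1$.

## 2. Real-valued formulation and algorithm

### 2.1. Equivalent problem in the real space

If $\theta_1<\theta_2$, set

$$A_1=\frac{\sin\theta_2\,A_R-\cos\theta_2\,A_I}{\sin(\theta_2-\theta_1)},\qquad A_2=\frac{\cos\theta_1\,A_I-\sin\theta_1\,A_R}{\sin(\theta_2-\theta_1)}.$$

If $\theta_1=\theta_2$, set $A_1=A_R/\cos\theta_1$ and $A_2=0$. In both cases,

$$\tilde A=e^{i\theta_1}A_1+e^{i\theta_2}A_2 .$$

By (1.2), the matrices $H_l=B^{-1}A_l$ are symmetric positive semidefinite. With $A=A_1+A_2$ and $H=H_1+H_2$, we have $\kappa H\preceq W\preceq H$. Conversely, if $H_1,H_2\succeq0$ are real with positive definite sum, then $e^{i\theta_1}H_1+e^{i\theta_2}H_2$ satisfies (1.2).

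Define the real-linear maps $P_\pm(\zeta)=s^{-1}\operatorname{Re}(e^{\mp i\gamma}\zeta)$, applied entry by entry, and the unit complex numbers $\nu_\pm=\mp ie^{\pm i\gamma}$. Then

$$P_\pm(\nu_\pm)=0,\qquad P_\mp(\nu_\pm)=1. \tag{2.1}$$

As in [1], we take coordinates along the edges of the sectors:

$$\tilde z=e^{i\gamma}x+e^{-i\gamma}y,\qquad \tilde w=\nu_-u+\nu_+v .$$

Thus $u=P_+(\tilde w)$, $v=P_-(\tilde w)$ and $\operatorname{Re}(\tilde z^*\tilde w)=s(x^Tu+y^Tv)$. The problem (1.1) becomes

$$\begin{aligned}
&\sum_{l=1}^2A_lP_+(e^{i\theta_l}\tilde z)-Bu=P_+(\tilde q),\qquad x,u\ge0,\quad x^Tu=0,\\
&\sum_{l=1}^2A_lP_-(e^{i\theta_l}\tilde z)-Bv=P_-(\tilde q),\qquad y,v\ge0,\quad y^Tv=0,
\end{aligned} \tag{2.2}$$

where

$$sP_+(e^{i\theta}\tilde z)=\cos\theta\,x+\cos(\theta-2\gamma)\,y,\qquad sP_-(e^{i\theta}\tilde z)=\cos(\theta+2\gamma)\,x+\cos\theta\,y. \tag{2.3}$$

After multiplication by $B^{-1}$, (2.2) is an LCP in $(x,y)$ whose matrix has the quadratic form $s^{-1}\|\tilde z\|_W^2$. An LCP with a positive definite matrix has exactly one solution [16, Theorem 3.1.6]. We mark this solution by the subscript $\star$.

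For $|\theta|<\pi/2$, we have $|\cos(\theta\mp2\gamma)|\le|\cos2\gamma|\cos\theta+s|\sin\theta|<\cos\theta+s$. Hence $\rho_\pm<1$. Moreover, $\cos(\theta-2\gamma)\cos(\theta+2\gamma)=\cos^2\theta-s^2$, so

$$(\cos\theta+s)\,c_\pm(\theta)=\cos(\theta\mp2\gamma),\qquad c_\pm(\theta)\cos(\theta\pm2\gamma)=\cos\theta-s. \tag{2.4}$$

**Lemma 2.1.** *Let $\tilde z=e^{i\gamma}x+e^{-i\gamma}y$, $\xi=x-P_+(e^{i\theta}\tilde z)$ and $\eta=y-P_-(e^{i\theta}\tilde z)$. Then*

$$\eta=c_-(\theta)(\xi-2x),\qquad \xi=c_+(\theta)(\eta-2y).$$

**Proof.** By (2.3), $s(\xi-2x)=-(\cos\theta+s)x-\cos(\theta-2\gamma)y$. Multiplying by $c_-(\theta)$ and using (2.4) gives $-\cos(\theta+2\gamma)x-(\cos\theta-s)y$, which is $s\eta$. The second identity follows by exchanging $x$ with $y$ and the two signs. □

### 2.2. An alternating algorithm

We apply Lemma 2.1 at the two phases $\theta_1,\theta_2$ and use its identities as updates.

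**Method 2.1.** *Set $\xi_1^{(0)}=\xi_2^{(0)}=0$. For $k=0,1,\dots$, perform the following steps.*

1. *Compute $x^{(k+1)},u^{(k+1)}$ by solving the real HLCP*
$$Ax-Bu=P_+(\tilde q)+A_1\xi_1^{(k)}+A_2\xi_2^{(k)},\qquad x,u\ge0,\quad x^Tu=0,$$
*and set $\eta_l^{(k)}=c_-(\theta_l)\big(\xi_l^{(k)}-2x^{(k+1)}\big)$ for $l=1,2$.*

2. *Compute $y^{(k+1)},v^{(k+1)}$ by solving the real HLCP*
$$Ay-Bv=P_-(\tilde q)+A_1\eta_1^{(k)}+A_2\eta_2^{(k)},\qquad y,v\ge0,\quad y^Tv=0,$$
*and set $\xi_l^{(k+1)}=c_+(\theta_l)\big(\eta_l^{(k)}-2y^{(k+1)}\big)$ for $l=1,2$.*

*The approximate solution is $\tilde z^{(k+1)}=e^{i\gamma}x^{(k+1)}+e^{-i\gamma}y^{(k+1)}$.*

Each sub-problem is uniquely solvable because $B^{-1}A=H\succ0$. The inverse of $B$ is used only in the analysis.

### 2.3. Complex-to-real methods

For the lower bound it suffices to consider $B=I$.

**Definition 2.1.** A *real query* is a pair $(\mu,\varphi)$, where $\mu\in\mathbb C$ satisfies $\operatorname{Re}(\mu e^{i\theta_l})>0$ for $l=1,2$, and $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Its *answer* is the unique minimizer $x$ of

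$$\tfrac12x^T\operatorname{Re}(\mu\tilde A)\,x+\varphi(x), \tag{2.5}$$

together with the product $\tilde Ax$. A *complex-to-real (C-to-R) method* is a deterministic rule that knows $n,\gamma,\theta_1,\theta_2,\tilde q$, chooses each query from the earlier answers, and finally returns a vector $\tilde z_{\rm out}\in\mathbb C^n$. Its computations between queries are unrestricted.

The matrices $\operatorname{Re}(\mu\tilde A)$ are exactly the real combinations of $A_R$ and $A_I$ that are positive definite throughout the class. By a suitable choice of $\varphi$, one query performs any of the following operations:

- the product of $\tilde A$ with a chosen real vector;
- a real linear solve with $\operatorname{Re}(\mu\tilde A)+\Omega$, for a chosen $\Omega\succeq0$, or with a principal submatrix of it;
- the solution of a real LCP with such a matrix.

In particular, the block-diagonal method of [2,4] is a C-to-R method when its diagonal blocks are left unsplit, or when their LCPs are solved exactly. It remains one under any deterministic relaxation or extrapolation based on the answers.

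Method 2.1 is a C-to-R method with two queries per iteration. Indeed, with $\psi=(\theta_2-\theta_1)/2$ and $\mu_0=e^{-i(\theta_1+\theta_2)/2}/\cos\psi$, we have

$$\mu_0\tilde A=A+i\tan\psi\,(A_2-A_1), \tag{2.6}$$

and its right-hand sides are linear combinations of $P_\pm(\tilde q)$ and of the real and imaginary parts of products already returned.

## 3. Convergence analysis

### 3.1. Convergence of Method 2.1

**Theorem 3.1.** *For every problem in $\mathcal C(\theta_1,\theta_2)$ and every $k\ge1$, Method 2.1 satisfies*

$$\|\tilde z^{(k)}-\tilde z_\star\|_W\le\frac{4}{s\sqrt\kappa}\,\rho^{2k-2}\,\|\tilde z_\star\|_W .$$

**Proof.** Set $\xi_{l\star}=x_\star-P_+(e^{i\theta_l}\tilde z_\star)$ and $\eta_{l\star}=y_\star-P_-(e^{i\theta_l}\tilde z_\star)$. By (2.2) and Lemma 2.1, these vectors form a fixed point of the method. We denote differences from this fixed point by $\Delta$. For a pair $\xi=(\xi_1,\xi_2)$, let

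$$N(\xi)^2=\|\xi_1\|_{H_1}^2+\|\xi_2\|_{H_2}^2 .$$

In step 1, we have $H\Delta x-\Delta u=\sum_lH_l\Delta\xi_l$, and complementarity gives $\Delta x^T\Delta u\le0$. Therefore

$$\|\Delta x\|_H^2\le\sum_l\Delta x^TH_l\Delta\xi_l\le\|\Delta x\|_H\,N(\Delta\xi),$$

$$\sum_l\|\Delta\xi_l-2\Delta x\|_{H_l}^2=N(\Delta\xi)^2+4\Delta x^T\Delta u\le N(\Delta\xi)^2 .$$

These inequalities and their counterparts for step 2 yield

$$\begin{aligned}
\|\Delta x^{(k+1)}\|_H&\le N(\Delta\xi^{(k)}), & N(\Delta\eta^{(k)})&\le\rho_-N(\Delta\xi^{(k)}),\\
\|\Delta y^{(k+1)}\|_H&\le N(\Delta\eta^{(k)}), & N(\Delta\xi^{(k+1)})&\le\rho_+N(\Delta\eta^{(k)}).
\end{aligned} \tag{3.1}$$

Hence $\|\tilde z^{(k)}-\tilde z_\star\|_H\le2\rho^{2k-2}N(\xi_\star)$.

Since $x_\star=s^{-1}\operatorname{Im}(e^{i\gamma}\tilde z_\star)$, each $\xi_{l\star}$ is the real part of a complex multiple of $\tilde z_\star$, with a multiplier of modulus at most $2/s$. Thus $N(\xi_\star)\le2s^{-1}\|\tilde z_\star\|_H$. The claim follows from $\kappa H\preceq W\preceq H$. □

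**Remark 3.1.** The sub-problems may be solved inexactly, for instance by the methods of [5] when these converge. If each computed $x$ and $y$ has error at most $\delta$ in the $H$-norm, each inequality in (3.1) gains an additive term of at most $2\delta$. The bound of Theorem 3.1 then increases by at most $12\delta/(1-\rho^2)$.

### 3.2. A lower bound for all C-to-R methods

Throughout this subsection, we fix $k\ge1$, $n\ge8k+10$, and a C-to-R method that makes $k$ queries. We build a matrix while answering these queries.

#### 3.2.1. Auxiliary lemmas

We begin with a scalar sequence that will describe the solution. Choose alternating signs $\sigma_0,\dots,\sigma_k$ with $\rho_{\sigma_1}\ge\rho_{\sigma_0}$. For $j\ge1$, choose $\phi_j\in\{\theta_1,\theta_2\}$ with $|c_{\sigma_j}(\phi_j)|=\rho_{\sigma_j}$. Set

$$t_0=1,\qquad t_j=-c_{\sigma_j}(\phi_j)\,t_{j-1},\qquad \zeta_j=t_je^{i\sigma_j\gamma}.$$

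Then $|t_j|\le1$ for all $j$, and $|t_k|\ge\rho^k$. With $\tau=s/\cos\theta_1$, let

$$\omega_j=e^{i\phi_j}(\zeta_{j-1}+\zeta_j)\quad(1\le j\le k),\qquad \omega_{k+1}=\tau e^{i\theta_1}\zeta_k .$$

**Lemma 3.1.** *We have $P_{\sigma_j}(\omega_j)=-t_j$ for $1\le j\le k$, and $P_{\sigma_j}(\omega_{j+1})=t_j$ for $0\le j\le k$. Moreover,*

$$\cos\phi_j\,|\zeta_{j-1}+\zeta_j|^2=s(t_{j-1}^2-t_j^2),\qquad 1\le j\le k. \tag{3.2}$$

**Proof.** For $1\le j\le k$, the identities (2.4) give

$$\begin{aligned}
sP_{\sigma_j}(\omega_j)&=\cos(\phi_j-2\sigma_j\gamma)\,t_{j-1}+\cos\phi_j\,t_j=-st_j,\\
sP_{\sigma_{j-1}}(\omega_j)&=\cos\phi_j\,t_{j-1}+\cos(\phi_j+2\sigma_j\gamma)\,t_j=st_{j-1}.
\end{aligned}$$

Also, $sP_{\sigma_k}(\omega_{k+1})=\tau\cos\theta_1\,t_k=st_k$. Finally, the left side of (3.2) equals

$$\operatorname{Re}\big(\overline{(\zeta_{j-1}+\zeta_j)}\,\omega_j\big)=s\,t_{j-1}P_{\sigma_{j-1}}(\omega_j)+s\,t_jP_{\sigma_j}(\omega_j),$$

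and the first two claims give (3.2). □

Next, partition $\{1,\dots,n\}$ into sets $J_+$ and $J_-$ of at least $4k+5$ indices each, with indicator vectors $\mathbf 1_+$ and $\mathbf 1_-$. Let $V_\pm$ be the space of real vectors that are supported in $J_\pm$ and have zero sum. Fix a unit vector $p_0\in V_{\sigma_0}$ and set

$$\tilde q=se^{i\sigma_0\gamma}p_0-\Lambda(\nu_+\mathbf 1_++\nu_-\mathbf 1_-),\qquad \Lambda=\frac{1+\tau+8k}{s}. \tag{3.3}$$

This vector does not depend on the method.

Let $\varepsilon\in(0,1)$ and $\tilde G_0=\varepsilon e^{i\theta_1}I$. For $j=1,\dots,k$, we answer the $j$th query $(\mu,\varphi)$ and choose unit vectors $f_j,p_j\in V_{\sigma_j}$ and $g_j\in V_{\sigma_{j-1}}$. Each new vector is taken orthogonal to all the vectors $p,f,g$ chosen before it. The $j$th stage has three steps.

**(a)** Let $S_j$ be the set of unit vectors of $V_{\sigma_j}$ that are orthogonal to the earlier vectors $p,f,g$ and to the earlier answers $x_1,\dots,x_{j-1}$. Choose $(x_j,f_j)$ to minimize

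$$\tfrac12x^T\operatorname{Re}(\mu\tilde G_{j-1})x+\tfrac12\operatorname{Re}(\mu e^{i\phi_j})\big((p_{j-1}+f)^Tx\big)^2+\varphi(x) \tag{3.4}$$

jointly over $(x,f)\in\mathbb R^n\times S_j$. Set $r_j=p_{j-1}+f_j$. Answer the query with $x_j$ and $(\tilde G_{j-1}+e^{i\phi_j}r_jr_j^T)x_j$.

**(b)** Choose $p_j$ and $g_j$ orthogonal to $x_1,\dots,x_j$. If $j=k$, the output of the method is now determined, and we also take $p_k$ orthogonal to its real and imaginary parts.

**(c)** Choose $\lambda_j\in[-1,0]$ with $f_j^Tx_j=\lambda_jp_{j-1}^Tx_j$, and set

$$h_j=f_j-p_j-\lambda_j(p_{j-1}-g_j),\qquad \tilde G_j=\tilde G_{j-1}+e^{i\phi_j}r_jr_j^T+\varepsilon^{-1}e^{i\theta_1}h_jh_j^T .$$

The final matrix is

$$\tilde A=e^{i\theta_1}\Big(\varepsilon I+\varepsilon^{-1}\sum_{j=1}^kh_jh_j^T+\tau p_kp_k^T\Big)+\sum_{j=1}^ke^{i\phi_j}r_jr_j^T. \tag{3.5}$$

The terms $r_jr_j^T$ form a chain that gains one link per query. An answer may involve the newest vector $f_j$, so the chain is continued from a fresh vector $p_j$. The large term $\varepsilon^{-1}h_jh_j^T$ connects the two without changing any answer.

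**Lemma 3.2.** *All the choices above are possible. The matrix (3.5) satisfies (1.2) with $B=I$, and the answers given are the true answers for this matrix.*

**Proof.** The spaces $V_\pm$ have dimension at least $4k+4$, and each choice is subject to at most $4k+2$ orthogonality conditions. Thus the required unit vectors exist, and $S_j$ is the unit sphere of a space of dimension at least two.

The function (3.4) is lower semicontinuous. It is coercive in $x$, uniformly in $f$, because $\operatorname{Re}(\mu\tilde G_{j-1})\succ0$ and $\varphi$ has an affine minorant. Since $S_j$ is compact, a minimizer exists.

As $f$ ranges over the connected, centrally symmetric set $S_j$, the number $f^Tx_j$ fills an interval centered at zero. By minimality, $f_j^Tx_j$ is the point of this interval nearest to $-p_{j-1}^Tx_j$. This proves the existence of $\lambda_j$.

Each matrix in the construction is $\varepsilon e^{i\theta_1}I$ plus real positive semidefinite matrices multiplied by $e^{i\theta_1}$ or $e^{i\theta_2}$. Hence it satisfies (1.2).

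By (a), the $j$th answer is correct for $\tilde G_{j-1}+e^{i\phi_j}r_jr_j^T$. The rank-one terms added later involve only $h_m$ for $m\ge j$, $r_m$ for $m>j$, and $p_k$. All these vectors are orthogonal to $x_j$:

- for $m>j$, each of $f_m,p_m,p_{m-1},g_m$ is orthogonal to $x_j$;
- $h_j^Tx_j=f_j^Tx_j-\lambda_jp_{j-1}^Tx_j=0$;
- $p_k^Tx_j=0$ by (b).

The later terms therefore leave the product with $x_j$ unchanged. They add to (2.5) a nonnegative function that vanishes at $x_j$, so $x_j$ remains the minimizer. □

We now locate the solution. With $R=3k+1$, define

$$\tilde z_\circ=R(e^{i\gamma}\mathbf 1_++e^{-i\gamma}\mathbf 1_-)+\zeta_0p_0+\sum_{j=1}^k\big[\zeta_j(p_j+f_j)+\zeta_{j-1}g_j\big].$$

The $3k+1$ vectors $p,f,g$ are orthonormal and orthogonal to $\mathbf 1_\pm$. Hence $\|\tilde z_\circ\|_2^2\le nR^2+R$ and

$$r_j^T\tilde z_\circ=\zeta_{j-1}+\zeta_j,\qquad h_j^T\tilde z_\circ=0,\qquad p_k^T\tilde z_\circ=\zeta_k. \tag{3.6}$$

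**Lemma 3.3.** *The solution of the CLCP with data (3.3), (3.5) satisfies*

$$\|\tilde z_\star-\tilde z_\circ\|_W^2\le\varepsilon\,\frac{nR^2+R+k}{\cos\theta_1}.$$

**Proof.** We show that $\tilde z_\circ$ solves a nearby problem. Set $m_j=-t_j\nu_{\sigma_{j-1}}$. By (2.1),

$$P_{\sigma_j}(m_j)=-t_j,\qquad P_{\sigma_{j-1}}(m_j)=0,\qquad |m_j|\le1. \tag{3.7}$$

Let $\tilde d=\varepsilon e^{i\theta_1}\tilde z_\circ+\sum_jm_jh_j$ and $\tilde w_\circ=\tilde A\tilde z_\circ-\tilde q-\tilde d$. By (3.5) and (3.6),

$$\begin{aligned}
\tilde w_\circ={}&\Lambda(\nu_+\mathbf 1_++\nu_-\mathbf 1_-)-se^{i\sigma_0\gamma}p_0+\omega_{k+1}p_k\\
&+\sum_{j=1}^k\big[(\omega_j+\lambda_jm_j)p_{j-1}+m_jp_j+(\omega_j-m_j)f_j-\lambda_jm_jg_j\big].
\end{aligned} \tag{3.8}$$

We claim that, for each vector $p,f,g$ lying in $V_\sigma$, the map $P_\sigma$ annihilates its total coefficient in (3.8). For $f_j$ and $g_j$, this is immediate from Lemma 3.1 and (3.7). For $p_j$, the term $\omega_{j+1}$ contributes $t_j$. The term $m_j$, or $-se^{i\sigma_0\gamma}$ if $j=0$, contributes $-t_j$. The term $\lambda_{j+1}m_{j+1}$, when present, contributes zero. This proves the claim, and (2.1) then gives $P_\sigma(\tilde w_\circ)=0$ on $J_\sigma$.

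Since $|\omega_j|\le2$ for $j\le k$, the coefficients of the unit vectors in (3.8) have total modulus at most $1+\tau+8k=s\Lambda$. Thus $P_{-\sigma}(\tilde w_\circ)\ge0$ on $J_\sigma$. Furthermore, by the choice of $R$, each entry of $\tilde z_\circ$ on $J_\sigma$ is a nonnegative multiple of $e^{i\sigma\gamma}$. Hence $(\tilde z_\circ,\tilde w_\circ)$ solves the CLCP with right-hand side $\tilde q+\tilde d$.

Let $\tilde\Delta=\tilde z_\star-\tilde z_\circ$, so that $\tilde w_\star-\tilde w_\circ=\tilde A\tilde\Delta+\tilde d$. Complementarity gives $\operatorname{Re}\big(\tilde\Delta^*(\tilde w_\star-\tilde w_\circ)\big)\le0$. By the Cauchy–Schwarz inequality,

$$\|\tilde\Delta\|_W^2\le|\tilde\Delta^*\tilde d|\le\Big(\varepsilon\|\tilde\Delta\|_2^2+\varepsilon^{-1}\sum_j|h_j^T\tilde\Delta|^2\Big)^{1/2}\big(\varepsilon\|\tilde z_\circ\|_2^2+\varepsilon k\big)^{1/2}.$$

By (3.5), the first factor is at most $\|\tilde\Delta\|_W/\sqrt{\cos\theta_1}$. The lemma follows. □

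#### 3.2.2. The lower bound and its consequences

**Theorem 3.2.** *Let $k\ge1$, $n\ge8k+10$ and $\delta>0$. For every C-to-R method that makes at most $k$ queries, there is a CLCP of order $n$ in $\mathcal C(\theta_1,\theta_2)$ with $\tilde z_\star\ne0$ and*

$$\|\tilde z_{\rm out}-\tilde z_\star\|_W\ge(\rho^k-\delta)\,\|\tilde z_\star\|_W .$$

**Proof.** By adding unused queries, we may assume that exactly $k$ are made. Take the problem (3.3), (3.5). By Lemma 3.2, the method runs on it as in the construction. Hence $p_k^T\tilde z_{\rm out}=0$. As $W\succeq sp_kp_k^T$, (3.6) gives

$$\|\tilde z_{\rm out}-\tilde z_\circ\|_W\ge\sqrt s\,|t_k|\ge\sqrt s\,\rho^k .$$

On the other hand, (3.2), (3.5) and (3.6) give

$$\|\tilde z_\circ\|_W^2=\varepsilon\cos\theta_1\|\tilde z_\circ\|_2^2+st_k^2+s\sum_{j=1}^k(t_{j-1}^2-t_j^2)=s+O(\varepsilon).$$

By Lemma 3.3, replacing $\tilde z_\circ$ with $\tilde z_\star$ changes both norms by $O(\sqrt\varepsilon)$. The implied constants depend only on $n,k,\theta_1$. It remains to take $\varepsilon$ small enough. □

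Let $E_k$ be the infimum, over C-to-R methods with $k$ queries, of the worst relative error in the $W$-norm. The worst case is taken over the CLCPs of all orders in $\mathcal C(\theta_1,\theta_2)$ with $\tilde z_\star\ne0$.

**Corollary 3.1.** *For $k\ge3$,*

$$\rho^k\le E_k\le\frac4{s\sqrt\kappa}\,\rho^{k-3}.$$

*In particular, $\lim_{k\to\infty}E_k^{1/k}=\rho$.*

**Proof.** Apply Theorem 3.2, and Theorem 3.1 with $\lfloor k/2\rfloor$ iterations. □

**Corollary 3.2.** *Fix $\gamma$ and let $\theta_1=0$. As $\theta_2\to\pi/2$,*

$$1-\rho\sim\frac{\cos\theta_2}{\sin2\gamma},$$

*and $E_k$ tends to one for every fixed $k\ge1$. Hence no C-to-R method has a convergence factor below one that is uniform over the complex symmetric CLCPs with $A_R\succ0$ and $A_I\succeq0$.*

**Proof.** We have $|c_\pm(\theta_2)|\to1$, so both maxima in (1.3) are eventually attained at $\theta_2$. Then (2.4) gives $\rho^2=(s-\cos\theta_2)/(s+\cos\theta_2)$, which yields the asymptotic formula. Finally, $\rho^k\le E_k$ by Theorem 3.2, and $E_k\le1$ because a method may return zero. □

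**Remark 3.2.** Linear systems behave differently in the same model. By (2.6), the iteration

$$\tilde z\leftarrow\tilde z+\cos^2\psi\,A^{-1}\mu_0(\tilde q-\tilde A\tilde z)$$

costs two queries and contracts the error in the $A$-norm by $\sin\psi$. For $\theta_1=0$, this factor is below $\sqrt2/2$ for all $\theta_2$. The obstruction in Corollary 3.2 is thus caused by the sector constraints.

**Remark 3.3.** Theorem 3.2 counts sub-problems, not arithmetic operations. Its matrices may be dense and ill-conditioned. It does not apply to randomized methods, to methods that read the entries of $\tilde A$ free of charge, or to complex or nonsymmetric sub-problems.

### 3.3. Modulus-based matrix splitting methods

Jacobi and Gauss–Seidel splittings read the entries of the matrix, so they need a separate argument. For $\theta\in[\theta_1,\theta_2]$ and $\beta\in(0,1)$, consider

$$\tilde A=e^{i\theta}\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix},\qquad B=I. \tag{3.9}$$

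These problems belong to $\mathcal C(\theta_1,\theta_2)$.

**Proposition 3.1.** *Apply to (3.9) either of [4, Methods 1 and 2] with arbitrary splittings, or [4, Method 3] with accelerated over-relaxation (AOR) splittings, in either real formulation of [4]. Let the splittings and parameters be fixed, with nonsingular linear sub-problems. Then, for some $\tilde q$, the iteration is affine near the solution and its matrix has spectral radius at least*

$$\frac{1-\chi}{1+\chi},\qquad \chi=(1-\beta^2)^{1/4}.$$

**Proof.** These methods write the problem as an HLCP $\mathcal Az-\mathcal Bw=q$ in $\mathbb R^4$. They substitute $z=\Gamma(|x|+x)$ and $w=\Omega(|x|-x)$, with positive diagonal $\Gamma,\Omega$. Each of them computes the next iterate $x'$ from

$$\mathcal M(x'-x)+\mathcal N(|x'|-|x|)=q-\mathcal A\Gamma(|x|+x)+\mathcal B\Omega(|x|-x).$$

Either $\mathcal N=0$, or $\mathcal M$ is block lower triangular and $\mathcal N$ is strictly block lower triangular. Thus $\det(\mathcal M+\mathcal NS)=\det\mathcal M$ for every diagonal matrix $S$.

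For $J\subseteq\{1,2\}$, choose $q$ so that the solution $x$ is positive at the two real indices belonging to each $j\in J$, and negative elsewhere. Let $S_J$ be its sign matrix. Near this solution, the iteration matrix is $I-K_J$, where $K_J=(\mathcal M+\mathcal NS_J)^{-1}C_J$. The matrix $C_J$ takes its columns from $2\mathcal A\Gamma$ at the positive indices and from $2\mathcal B\Omega$ at the others.

Consider the complex matrix whose $j$th column is that of $\tilde A$ for $j\in J$ and that of $I$ otherwise. Up to a fixed nonsingular left factor and a change of coordinates in each complex variable, $C_J$ is its real representation. The $j$th change of coordinates depends only on whether $j\in J$. Hence

$$|\det K_J|=\alpha_0\,|\det\tilde A_{JJ}|^2\prod_{j\in J}\alpha_j,$$

with positive constants $\alpha_0,\alpha_1,\alpha_2$ and the empty determinant equal to one. It follows that

$$\frac{|\det K_{\{1,2\}}\det K_\emptyset|}{|\det K_{\{1\}}\det K_{\{2\}}|}=(1-\beta^2)^2=\chi^8 .$$

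Let $r$ be the largest spectral radius of the four matrices $I-K_J$. If $r\ge1$, there is nothing to prove. Otherwise, $(1-r)^4\le|\det K_J|\le(1+r)^4$ for each $J$. Thus $\chi\ge(1-r)/(1+r)$, which is the claim. □

The bound tends to one as $\beta\to1$, whereas the factor of Method 2.1 does not depend on $\beta$.

## 4. Examples

**Example 4.1 (Real matrices).** If $\theta_1=\theta_2=0$, then

$$\rho=\Big|\tan\Big(\frac\pi4-\gamma\Big)\Big|.$$

At $\gamma=\pi/4$, the two blocks decouple. At every other angle, no fixed number of real queries solves all the problems of the class exactly, although the matrices are real.

For (3.9) with $\theta=0$, the real form in [4, Eq. (2.8)] is a positive multiple of $\left(\begin{smallmatrix}W&\cos2\gamma\,W\\ \cos2\gamma\,W&W\end{smallmatrix}\right)$. This is an $H_+$-matrix only if $(1+|\cos2\gamma|)(1+\beta)<2$. Theorem 3.1 applies for all $\gamma$ and $\beta$.

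**Example 4.2 (Right-angled sectors).** If $\gamma=\pi/4$, then $c_\pm(\theta)=\pm\tan(\theta/2)$. Hence

$$\rho=\tan\big(\tfrac12\max\{|\theta_1|,|\theta_2|\}\big).$$

The factor depends on the largest phase, while that of Remark 3.2 depends only on the width of the phase interval.

**Example 4.3 (A single phase).** If $\theta_1=\theta_2=\theta$, then

$$\rho^2=\frac{|\cos\theta-\sin2\gamma|}{\cos\theta+\sin2\gamma}.$$

For $\theta\ne0$, the angle $\pi/4$ is therefore not the easiest one. More generally, (1.3) shows that $\rho=0$ if and only if $\theta_1=\theta_2=\pm(\pi/2-2\gamma)$. By Corollary 3.1, these are exactly the classes that a C-to-R method can solve with a fixed number of queries.

**Example 4.4 (The test problem of [2,4]).** In [4, Problem 4.1], with the shift $4I$ used there, $A_R=8I+X+Y$ and $A_I=X$, where $X,Y$ are symmetric with spectral norm below $2$. Thus $A_R+2A_I\succ0$ and $A_R-4A_I\succ0$. For every grid size, (1.2) holds with $\tan\theta_1=-1/2$ and $\tan\theta_2=1/4$. For the three angles tested in [4], formula (1.3) gives the following rounded values.

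| $\gamma$ | $\rho_+$ | $\rho_-$ | Factor $\rho^2$ per iteration |
|---|---|---|---|
| $\pi/5$ | 0.276 | 0.380 | 0.105 |
| $\pi/4$ | 0.236 | 0.236 | 0.056 |
| $4\pi/15$ | 0.285 | 0.186 | 0.053 |

These are bounds from Theorem 3.1, not measurements. An iteration of Method 2.1 solves two real LCPs and is more expensive than an iteration of the methods in [4].

## 5. Conclusions

We have found the exact worst-case convergence factor of deterministic complex-to-real methods for CHLCPs in the class (1.2) with a constant sector angle. It is the number $\rho$ in (1.3), and it is attained by alternating between two real HLCPs with fixed matrices. Shifts, adaptive parameters, extrapolation and more general real convex sub-problems cannot improve it. In contrast with linear systems, this factor tends to one as the largest phase approaches $\pi/2$.

We have not determined whether randomization can lower the factor. The optimal factors for nonsymmetric matrices and for angles that vary between components also remain open.

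## Acronyms

| | |
|---|---|
| AOR | Accelerated over-relaxation |
| CHLCP | Complex-valued horizontal linear complementarity problem |
| CLCP | Complex linear complementarity problem |
| C-to-R | Complex-to-real |
| HLCP | Horizontal linear complementarity problem |
| LCP | Linear complementarity problem |
| PMHSS | Preconditioned modified Hermitian and skew-Hermitian splitting |
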